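# Recommendations at Checkout: A (2 − √3 − ε)-Competitive Algorithm, and Optimal Ratios for Unit and Large Inventories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recommendation-at-checkout problem, each customer requests a primary item and can be shown add-ons only if that item is in stock. For adversarial arrivals and the linear programming benchmark, Chen, Ma, Simchi-Levi, and Xin gave a $(1/4-\varepsilon)$-competitive algorithm and an upper bound of $0.43$. Under their assumptions, we raise the guarantee to $2-\sqrt3-\varepsilon\approx0.268$ and lower the upper bound to $\Gamma_1=0.29175\ldots$. We attain $\Gamma_1-\varepsilon$ when all inventories equal one, for any purchase probabilities. With arbitrary inventories, $\Gamma_1$ is also the optimal ratio if add-on purchase probabilities tend to zero, or if the firm may decline customers. As the smallest inventory grows, the optimal ratio tends to $\Gamma_\infty=0.31784\ldots$. The unit-inventory result rests on a Hölder-type inequality for the stockout process.

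**Keywords:** revenue management • add-on recommendations • online algorithms • correlation inequalities

## 1. Introduction

An online retailer that suggests add-ons at checkout uses its stock in two ways. A unit can be sold now as an add-on. It can also be kept for a later customer who comes to buy it, and whose visit creates another chance to recommend. Chen et al. [2] modeled this trade-off and placed the optimal competitive ratio between $1/4$ and $0.43$. We narrow this interval to $[0.2679,0.2918]$ and determine the ratio in four settings.

### 1.1. Model and Main Tension

A firm has limited stock of $n$ items. An arriving customer buys her primary item if it is available, and then buys at most one item from a recommended assortment.

An add-on sale therefore needs two items to be in stock together. An algorithm can easily control the stockout probability of each item. The difficulty is that its own recommendations correlate these stockouts.

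### 1.2. Performance Metric and Main Results

We use the benchmark and choice assumptions of [2]. Our constants are

$$\Gamma_1=\max_{0<c\le1}\frac{c\,(1-c^{1+1/c})}{1+c}=0.29175\ldots,\qquad \Gamma_\infty=\max_{0<c\le1}c\,\bigl(1-e^{-(1-c)/c}\bigr)=0.31784\ldots \tag{1}$$

Table 1 lists the results.

**Table 1.** Lower and upper bounds on the optimal competitive ratio.

| Setting | Chen et al. [2] | Our lower bound | Our upper bound |
|---|---|---|---|
| All instances | $1/4-\varepsilon$ and $0.43$ | $2-\sqrt3-\varepsilon$ | $\Gamma_1$ |
| Unit inventories | $1/4-\varepsilon$ | $\Gamma_1-\varepsilon$ | $\Gamma_1$ |
| Any inventories, declining allowed | $1/4-\varepsilon$ | $\Gamma_1-\varepsilon$ | $\Gamma_1$ |
| Any inventories, add-on probabilities at most $q$ | $1/4-\varepsilon$ | $\Gamma_1-O(\sqrt q)$ | $\Gamma_1$ |
| Inventories at least $k$ | $1/4-\varepsilon$ and $1/2$ | $\Gamma_\infty-O(1/k)$ | $\Gamma_\infty$ |

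### 1.3. Directly Related Existing Results

We know of no bounds for this model better than those of [2]. Their algorithm is greedy subject to a *protection level in expectation*: the expected add-on sales of an item, estimated by simulation, may not exceed half of its stock. We keep this device. Our proof for general instances also uses their union-bound and Markov-inequality steps.

Discounting an item as it is depleted is the inventory-balancing idea of Mehta et al. [13] and Golrezaei et al. [8]. Reserving units for later demand is analyzed by Ball and Queyranne [1]. We implement purchase probabilities by sub-assortment sampling, which is due to Feng et al. [4] and Goyal et al. [9].

### 1.4. New Algorithmic Techniques

For each customer we choose purchase probabilities by solving a concave program, as Feng and Niazadeh [3] do for batches. With a suitable penalty and a stricter protection level, this gives $2-\sqrt3$.

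To reach $\Gamma_1$, we also *deliberately leave some probability of no purchase*, which weakens the correlation between stockouts. We do so by discarding add-ons whose discounted value is below a threshold. The threshold is set so that its cost is covered by a second-order surplus in the concave program.

### 1.5. New Analytical Bounds and Comparison with Literature

With unit inventories, the sales process defines a random forest. We prove that functions of its roots satisfy the inequality that Finner [5] gives when each independent variable is read by at most two functions. Here a variable can affect arbitrarily many of the functions, so a separate proof is needed. The loss from the remaining correlation is charged to revenue from primary sales.

The upper bound iterates the triangular construction of Karp et al. [10] over many price scales. We replace single items by bundles, so that observing sales does not help. This imposes on every algorithm a loss like the one Mehta and Panigrahi [12] found for nonadaptive matching.

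### 1.6. Other Related Work

Ma and Simchi-Levi [11] obtain tight ratios for items with several prices. Udwani [14] beats $1/2$ for matching with arbitrary stochastic rewards, against an adaptive offline benchmark. In those models a sale does not need a second item in stock. Correlation between availabilities is also the main obstacle in matching with general vertex arrivals [7].

### 1.7. Outline of the Paper

Section 2 states the model and main theorems. Sections 3 and 4 give the algorithm and its analysis. Section 5 treats large inventories and small probabilities, and Section 6 concludes.

## 2. Model Specification

Item $j\in[n]$ has inventory $b_j\in\mathbb N$, full price $r_j$, and add-on price $\rho_j\in[0,r_j]$.

### 2.1. Choice Functions for Add-ons

A type-$i$ customer can be shown any set in a nonempty, downward-closed family $\mathcal A_i$ of subsets of $[n]\setminus\{i\}$. When shown $A$, she buys at most one add-on, choosing $j\in A$ with probability $q_{ij}(A)$.

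As in [2], we assume *substitutability*: $q_{ij}(A)\ge q_{ij}(A')$ whenever $j\in A\subseteq A'$. We also assume an oracle that finds a maximizer in

$$\Phi_i(w)=\max_{A\in\mathcal A_i}\sum_j w_jq_{ij}(A),\qquad w\ge0.$$

By substitutability, the maximizer can be taken to contain only items of positive weight. The function $\Phi_i$ is monotone, subadditive, and positively homogeneous.

### 2.2. Problem Definition and Main Results

The types $i_1,\dots,i_T$ are fixed in advance and revealed online. If $i_t$ is in stock, customer $t$ must be served: she buys $i_t$ and is shown in-stock add-ons. Otherwise she leaves. We write $\mathsf{ALG}$ for the expected revenue.

The benchmark has variables $\nu_{tA}\ge0$ for $A\in\mathcal A_{i_t}$, with $\sum_A\nu_{tA}\le1$. Put

$$\sigma_i=\sum_{t:i_t=i}\sum_A\nu_{tA},\qquad e_{ij}=\sum_{t:i_t=i}\sum_Aq_{ij}(A)\nu_{tA},\qquad e_j=\sum_ie_{ij}.$$

Then $\mathsf{OPT}$ is the maximum of $\sum_j(r_j\sigma_j+\rho_je_j)$ subject to $\sigma_j+e_j\le b_j$ for all $j$. This is linear program (3) of [2]. The competitive ratio is the infimum of $\mathsf{ALG}/\mathsf{OPT}$ over instances and arrival sequences.

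Running times count oracle calls, real arithmetic, and evaluations or inversions of explicit scalar functions. As in [2], the algorithm uses $T$ to set its accuracy. Any upper bound on $T$ will do.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is an online algorithm with running time polynomial in $n$, $T$, and $1/\varepsilon$ whose competitive ratio is at least $2-\sqrt3-\varepsilon$.*

**Theorem 2.** *On instances with $b_j=1$ for all $j$, there is such an algorithm with competitive ratio at least $\Gamma_1-\varepsilon$.*

**Corollary 1.** *Suppose the firm may decline a customer whose primary item is in stock. Then $\Gamma_1-\varepsilon$ is attainable for arbitrary inventories, in time polynomial in $\sum_jb_j$, $T$, and $1/\varepsilon$.*

### 2.3. A Motivating Example

Take three items with one unit each. A type-1 customer is shown $\{2,3\}$ and buys each with probability $1/2$. A type-2 customer, who would buy add-on 3, arrives next.

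Items 2 and 3 are each in stock with probability $1/2$, but never together. So the union bound used for Theorem 1 can be exact for a given pair. Theorem 2 shows that, with unit inventories, such losses can be paid for in aggregate.

### 2.4. Upper Bound on Competitive Ratio

**Theorem 3.** *The following hold for all randomized online algorithms, even those that may decline customers.*

1. *For every $q>0$, the competitive ratio is at most $\Gamma_1$ on instances with unit inventories and all $q_{ij}(A)\le q$.*
2. *For every $k$, the competitive ratio is at most $\Gamma_\infty$ on instances with all inventories equal to $k$.*

An algorithm that does better can be forced to deplete some add-ons more than the primary items that led to them. Those add-ons then become the primary items at a higher price scale, and the depletion grows until it is impossible. Appendix A gives the proof.

## 3. Algorithm

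### 3.1. Offering Add-on Assortments

A *plan* for type $i$ is a vector $y\ge0$ such that $y_j\le\sum_A\lambda_Aq_{ij}(A)$ for all $j$, for some distribution $\lambda$ on $\mathcal A_i$. We store $\lambda$ with the plan and write $y_0=1-\sum_jy_j$. Plans form a convex set, and $\Phi_i(w)$ is the maximum of $w\cdot y$ over this set.

**Lemma 1** (Sub-assortment sampling [4, 9])**.** *Given a plan $y$, one can efficiently sample a feasible assortment within the support of $y$ so that each $j$ is bought with probability exactly $y_j$.*

### 3.2. Constructing Plans

**Lemma 2.** *Fix a type $i$ and $\delta\in(0,1)$. Let each $W_j:[0,1]\to[0,\rho_j]$ be nonincreasing and $(\rho_j/\delta)$-Lipschitz. Let $\psi:[0,1]\to[0,\infty)$ be 1-Lipschitz with $\psi(0)=0$, and put $\Psi(y)=\sum_j\rho_j\psi(y_j)$.*

*In time polynomial in $n$ and $1/\delta$, one can find a plan $y$ and a threshold $\tau\ge0$ such that, with $w_j=W_j(y_j)$:*

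- *(a) if $y_j>0$, then $w_j\ge\tau>0$;*
- *(b) $\Psi(y)\le\tau y_0$;*
- *(c) $\Phi_i(w)\le w\cdot y+\Psi(y)+\delta\,\Phi_i(\rho)$.*

Part (b) secures a probability of no purchase, and part (c) bounds its cost. Both lemmas are proved in Appendix A.

### 3.3. Combined Algorithm

Fix a protection level $c$, and set $\alpha=1-c$ and $\delta=\varepsilon/(100T)$. Initialize $\hat x_j=\delta$ and $s_j=0$.

**Procedure 1** (on the arrival of customer $t$).

1. Let $\pi_{tj}$ be the probability that $i_t$ and $j$ are both in stock, given the earlier plans. Estimate it by a frequency $\hat\pi_{tj}$ over $O((T/\delta)^2\log(nT/\delta))$ independent simulations.
2. Apply Lemma 2 with the functions below. Call the output $(y_{tj})_j$, $\tau_t$, and $(w_{tj})_j$.
3. Add $\hat\pi_{tj}y_{tj}/b_j$ to $\hat x_j$, and add $y_{tj}$ to $s_j$.
4. If $i_t$ is in stock, set the plan's out-of-stock coordinates to zero and implement it by Lemma 1.

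Only step 4 looks at actual sales.

**Functions for Theorem 1.** Take $c=1/\sqrt3$, $\Gamma=2-\sqrt3$, $\psi=0$, and

$$W_j(u)=\rho_j\hat\pi_{tj}\,f(\hat x_j+\hat\pi_{tj}u/b_j),\qquad f(x)=\frac12-\frac{(2c-1)^2}{2(c-x)^2}\quad(0\le x\le\alpha),$$

with $f=0$ beyond $\alpha$. The function $f$ is nonincreasing, 7-Lipschitz, and at most $1/2$. Since $cf(0)=\Gamma$ and $2f-(c-x)f'=1$ on $[0,\alpha]$,

$$\Gamma-(c-x)f(x)+\int_0^xf=x\qquad(0\le x\le\alpha). \tag{2}$$

**Functions for Theorem 2.** Let $\Gamma=\Gamma_1$, and let $c$ be the corresponding maximizer in (1). Appendix A shows that $0.507\le c\le0.508$. Put $S=\ln(1/c)/c$ and

$$g(s)=\frac{c}{1+c}\bigl(e^{-cs}-e^{s-(1+c)S}\bigr)^+,\qquad \chi(x)=\min\Bigl\{1,\frac{(\alpha-x)^+}{\delta}\Bigr\},\qquad \psi(y)=\frac{0.1016\,y^2(1-y)}{1-0.305y}.$$

Take $W_j=0$ if $j\in\{i_1,\dots,i_t\}$. Otherwise take

$$W_j(u)=\rho_j\,g(s_j+u)\,\chi(\hat x_j+\hat\pi_{tj}u).$$

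Both choices satisfy the hypotheses of Lemma 2, because $\delta\le0.01$.

## 4. Analysis

By Hoeffding's inequality, with probability at least $1-\delta$ every estimate is within $\delta/T$ of its target. Fix simulation outcomes for which this holds. The plans are then deterministic, and removing this conditioning costs at most $\delta$ in the ratio.

Let $x_j^t$ be the expected add-on sales of $j$ through period $t$, divided by $b_j$, and let $x_j=x_j^T$. Then $x_j^t=x_j^{t-1}+\pi_{tj}y_{tj}/b_j$. A weight vanishes if the updated $\hat x_j$ reaches $\alpha$. So by Lemma 2(a), after every period,

$$x_j^t\le\hat x_j\le\min\{\alpha,\;x_j^t+2\delta\}. \tag{3}$$

### 4.1. Bounding OPT

Let $a_j$ be the number of type-$j$ customers. Those after the $b_j$-th are never served and do not affect $\mathsf{OPT}$. We ignore them, so $a_j\le b_j$.

Let $D_j$ and $N_j$ be the realized add-on and primary sales of $j$. For any algorithm that serves whenever it can,

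$$N_j=\min\{a_j,b_j-D_j\}\ge a_j(1-D_j/b_j). \tag{4}$$

**Lemma 3.** *Fix an optimal benchmark solution. For any $\Gamma>0$ and any $v_j\in[0,\Gamma\rho_j]$,*

$$\Gamma\,\mathsf{OPT}\le\sum_j\bigl[\Gamma r_ja_j+(b_j-a_j)(\Gamma\rho_j-v_j)\bigr]+\sum_i\sum_jv_je_{ij}.$$

*Moreover, $\sum_jv_je_{ij}\le a_i\Phi_i(v)$ for every $i$, and $\Phi_{i_t}(\rho)\le\mathsf{OPT}$ for every $t$.*

**Proof.** The inventory constraint gives

$$\Gamma(r_j\sigma_j+\rho_je_j)\le\Gamma r_j\sigma_j+(b_j-\sigma_j)(\Gamma\rho_j-v_j)+v_je_j.$$

The right side is nondecreasing in $\sigma_j$, and $\sigma_j\le a_j$. The second claim follows from the definition of $e_{ij}$. The third holds because serving only customer $t$ is feasible. ∎

### 4.2. Proof of Theorem 1

Put $w^*_{tj}=\rho_j\pi_{tj}f(x_j^t)$. By (3), $|w_{tj}-w^*_{tj}|\le15\delta\rho_j$. Lemma 2(c) and the monotonicity of $f$ give

$$\Phi_{i_t}(w_t^*)\le\sum_jy_{tj}w^*_{tj}+31\delta\,\mathsf{OPT}\le\sum_j\rho_jb_j\int_{x_j^{t-1}}^{x_j^t}f+31\delta\,\mathsf{OPT}. \tag{5}$$

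Let $o_j$ be the probability that $j$ ends out of stock. By (3) and (4), $\mathbb EN_i\ge ca_i$. The union bound then gives

$$\sum_{t:i_t=i}\pi_{tj}\ge a_i(c-o_j)^+.$$

Set $v_j=\rho_jf(x_j)(c-o_j)^+$, which lies in $[0,\Gamma\rho_j]$. Subadditivity yields

$$a_i\Phi_i(v)\le\sum_{t:i_t=i}\Phi_i(w_t^*). \tag{6}$$

A stockout of $j$ implies $D_j\ge b_j-a_j$, so $(b_j-a_j)o_j\le b_jx_j$. Since $\Gamma\ge cf(x_j)$,

$$(b_j-a_j)(\Gamma\rho_j-v_j)\le\rho_jb_j\bigl[\Gamma-(c-x_j)f(x_j)\bigr]. \tag{7}$$

Insert (5)–(7) into Lemma 3 and apply (2):

$$\Gamma\,\mathsf{OPT}\le\sum_j(\Gamma r_ja_j+\rho_jb_jx_j)+31\delta T\,\mathsf{OPT}.$$

The sum is at most $\mathsf{ALG}$, because $\Gamma a_j\le ca_j\le\mathbb EN_j$. The ratio is therefore at least $\Gamma-32\delta T\ge\Gamma-\varepsilon$. ∎

### 4.3. A Correlation Inequality for Unit Inventories

For the rest of Section 4, all $b_j=1$ and we use the functions for Theorem 2. Let $P=\{i_1,\dots,i_T\}$ be the set of requested items.

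Draw independent *pointers* $Z_t\in\{0\}\cup[n]$ with $\Pr[Z_t=j]=y_{tj}$. The sales process has the same law as the one in which a served customer $t$ buys $Z_t$ if it is in stock.

Call $t$ the *parent* of $u$ if $Z_u=i_t$. Plans avoid items that have already been requested, so $t>u$. This defines a random forest on the customers, whose roots are the $t$ with $Z_t\notin P$.

A customer is served exactly when none of her children is served. Her service is thus determined by the subtree below her. Let $U_t$ indicate that $t$ is a served root.

**Lemma 4.** *For all functions $\phi_t:\{0,1\}\to[0,\infty)$,*

$$\mathbb E\prod_t\phi_t(U_t)\le\prod_t\bigl(\mathbb E\,\phi_t(U_t)^2\bigr)^{1/2}.$$

**Proof.** By continuity we may assume $\phi_t>0$.

We first treat a single random variable $Z$. Suppose each $F_t>0$ is constant outside a set $E_t$, and the sets $E_t$ are disjoint. We claim that

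$$\mathbb E\prod_tF_t(Z)\le\prod_t\bigl(\mathbb EF_t(Z)^2\bigr)^{1/2}. \tag{8}$$

Scale each $F_t$ to equal 1 outside $E_t$, and put $\epsilon_t=\mathbb EF_t^2-1\ge-1$. Split the indices into two classes by the sign of $\epsilon_t$. For either class $I$, disjointness and the common sign give

$$\mathbb E\prod_{t\in I}F_t^2=1+\sum_{t\in I}\epsilon_t\le\prod_{t\in I}(1+\epsilon_t).$$

Cauchy–Schwarz between the two classes proves (8).

Now reveal the pointers from last to first. Define

$$F_t^u=\bigl(\mathbb E[\phi_t(U_t)^2\mid Z_u,\dots,Z_T]\bigr)^{1/2}.$$

Fix $Z_{u+1},\dots,Z_T$ and regard $F_t^u$ as a function of $Z_u$. There are three cases.

- If $t<u$, or if $t>u$ is not a root, then $U_t$ does not depend on $Z_u$. Take $E_t=\emptyset$.
- If $t=u$, take $E_u=(\{0\}\cup[n])\setminus P$. Outside this set, $U_u=0$.
- If $t>u$ is a root, let $E_t$ consist of the items $i_{t'}$ such that $t'>u$ lies in the tree of $t$. The fixed pointers determine this set. Changing $Z_u$ between values outside $E_t$ leaves the tree of $t$ unchanged, whatever the earlier pointers are.

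These sets are disjoint, and $F_t^u$ is constant outside $E_t$. By (8),

$$\mathbb E\Bigl[\prod_tF_t^u\Bigm|Z_{u+1},\dots,Z_T\Bigr]\le\prod_tF_t^{u+1}.$$

Take expectations and chain these inequalities for $u=1,\dots,T$. ∎

### 4.4. Bounding the Algorithm's Revenue

We have $g(0)=\Gamma$, $g(S)=0$, and $g'=g-ce^{-cs}$ on $[0,S]$. Hence, for $s\le S$,

$$\Gamma-g(s)+\int_0^sg=1-e^{-cs},\qquad\text{and in particular}\qquad\int_0^Sg=\alpha-\Gamma. \tag{9}$$

The weighted AM–GM inequality gives

$$-g'(s)=c\Bigl[\frac{1}{1+c}\,ce^{-cs}+\frac{c}{1+c}\,\frac{e^{s-(1+c)S}}{c}\Bigr]\ge c^{(3+c)/(1+c)}\ge0.2058.$$

Put $d(y)=0.1029y^2-\psi(y)$. Whenever $s+y\le S$, it follows that

$$y\,g(s+y)+\psi(y)\le\int_s^{s+y}g-d(y). \tag{10}$$

Direct subtraction shows that

$$d(y)\ge\frac{y^2(0.0013+0.0702y)}{1-0.305y}\ge0\qquad(0\le y\le1). \tag{11}$$

From now on $s_j=\sum_ty_{tj}$ denotes the final value. It is at most $S$ by Lemma 2(a). Let $z_t=\sum_{j\in P}y_{tj}$, and let $\omega_t=z_t/y_{t0}$, with $\omega_t=0$ if $y_{t0}=0$.

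**Lemma 5.** *For every $j\notin P$,*

$$1-e^{-cs_j}-x_j\le\sum_t\Bigl[d(y_{tj})+\tfrac52\,\psi(y_{tj})\,\omega_t\Bigr].$$

**Proof.** Drop the subscript $j$, and consider only periods with $y_t>0$. The claim is trivial if there are none. Let $\bar y=\max_ty_t$. By (3), customer $t$ is served with probability $p_t\ge c$.

*Case 1: $s\le1.4\bar y$.* The union bound gives $x^t\ge x^{t-1}+y_t(c-x^{t-1})$. Therefore

$$x\ge c\Bigl(1-\prod_t(1-y_t)\Bigr)\ge c\Bigl(s-\frac{s^2-\bar y^2}{2}\Bigr).$$

Expanding the exponential to third order,

$$1-e^{-cs}-x\le\frac{c(1-c)s^2}{2}-\frac{c\bar y^2}{2}+\frac{c^3s^3}{6}\le(0.245-0.2535)\bar y^2+0.06\bar y^3.$$

By (11), this is at most $d(\bar y)$.

*Case 2: $s>1.4\bar y$.* Customer $t$ is a root with probability $\eta_t=1-z_t\ge y_{t0}+y_t$, independently of her service. Thus $\mathbb EU_t=p_t\eta_t$.

Given the forest, the roots' pointers are independent, and root $t$ points to $j$ with probability $y_t/\eta_t$. Lemma 4 gives

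$$1-x=\mathbb E\prod_t\Bigl(1-\frac{y_tU_t}{\eta_t}\Bigr)\le\prod_t\mu_t,\qquad\mu_t=\Bigl(1-2cy_t+\frac{cy_t^2}{\eta_t}\Bigr)^{1/2}.$$

Here we replaced $p_t$ by $c$, which is valid because $y_t\le\eta_t$. The same fact gives $\mu_t\le e^{-cy_t/2}$.

Put $\beta_t=e^{-cy_t}$, and order the factors so that one with $y_t=\bar y$ comes last. Then

$$\prod_t\mu_t-\prod_t\beta_t=\sum_t(\mu_t-\beta_t)\prod_{u<t}\beta_u\prod_{u>t}\mu_u.$$

For the last index, the coefficient of $\mu_t-\beta_t$ is $e^{-c(s-\bar y)}$. For every other index it is at most $e^{-c\bar y/2}$. So each coefficient is at most $e^{-0.4cy_t}$.

We also have $\mu_t-\beta_t\le(\mu_t^2-\beta_t^2)^+/(2\beta_t)$ and $e^{0.6cy}\le1/(1-0.305y)$. Consequently,

$$1-e^{-cs}-x\le\sum_t\frac{(\mu_t^2-\beta_t^2)^+}{2(1-0.305y_t)}. \tag{12}$$

Next we claim that $1/\eta_t=1+z_t/\eta_t\le1+(1-y_t)\omega_t$. If $y_{t0}>0$, this follows from $y_{t0}/(y_{t0}+y_t)\le1-y_t$. If $y_{t0}=0$, then Lemma 2(a) and (b) force $\psi(y_t)=0$, so $y_t=1$ and $z_t=0$.

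Write $y=y_t$, and bound $e^{-2cy}$ below by its Taylor polynomial of degree five:

$$\begin{aligned}\frac{\mu_t^2-\beta_t^2}{2y^2}&\le\frac{c-2c^2}{2}+\frac{2c^3}{3}y-\frac{c^4}{3}(1-0.4cy)y^2+\frac c2(1-y)\omega_t\\&\le-0.0035+0.0874y-0.0175y^2+0.254(1-y)\omega_t\\&\le0.0013+0.0702y+0.254(1-y)\omega_t.\end{aligned}$$

The last step holds because $0.0175y^2-0.0172y+0.0048$ has negative discriminant. The final expression is nonnegative. Substitute it into (12), and use (11) and $0.254=\frac52\cdot0.1016$. ∎

### 4.5. Proof of Theorem 2

Set $v_j=0$ for $j\in P$, and $v_j=w_{Tj}$ otherwise. Then $v_j\le w_{tj}$ for all $t$, and $v_j\le\Gamma\rho_j$. Lemma 3, Lemma 2(c), and (10) give

$$(\Gamma-\delta T)\,\mathsf{OPT}\le\sum_{j\in P}\Bigl[\Gamma r_j+\rho_j\int_0^{s_j}g\Bigr]+\sum_{j\notin P}C_j, \tag{13}$$

where

$$C_j=\Gamma\rho_j-v_j+\rho_j\int_0^{s_j}g-\rho_j\sum_td(y_{tj}).$$

Consider $j\notin P$. If $\chi(\hat x_j)=1$ at the end, then $v_j=\rho_jg(s_j)$. By (9) and Lemma 5,

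$$C_j\le\rho_jx_j+\tfrac52\sum_t\rho_j\psi(y_{tj})\,\omega_t.$$

Otherwise $x_j>\alpha-3\delta$ by (3), and (9) gives $C_j\le\rho_j\alpha\le(1+7\delta)\rho_jx_j$.

We now charge the terms containing $\omega_t$ to the requested items. Lemma 2(b), followed by Lemma 2(a), yields

$$\sum_t\omega_t\sum_j\rho_j\psi(y_{tj})\le\sum_t\tau_tz_t\le\sum_{j\in P}\sum_ty_{tj}w_{tj}\le\sum_{j\in P}\rho_j\int_0^{s_j}g.$$

Thus each $j\in P$ is charged at most $\Gamma r_j+\frac72(\alpha-\Gamma)\rho_j$ in total. Since $\frac52(\alpha-\Gamma)\le\frac52\cdot0.2013<c$, this charge is at most

$$\Gamma r_j+(1-\Gamma)\rho_j\le(1-x_j)r_j+x_j\rho_j.$$

The inequality uses $1-x_j\ge c\ge\Gamma$ and $r_j\ge\rho_j$. Its right side is the expected revenue from $j$, because a requested unit is always sold.

Hence (13) gives $(\Gamma-\delta T)\,\mathsf{OPT}\le(1+7\delta)\,\mathsf{ALG}$. The choice of $\delta$ completes the proof. ∎

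**Proof of Corollary 1.** Split each item into $b_j$ unit copies. Assign the $k$-th type-$j$ customer to copy $k$, and decline her if that copy is gone. An assortment now consists of an original assortment and one copy of each of its items. The choice assumptions persist, and the oracle uses the heaviest copy of each item.

Splitting does not lower the benchmark. Given a solution, replace each add-on by a random copy, chosen in proportion to the capacity that the copy has left after primary sales. Now apply Theorem 2. ∎

## 5. Analysis When Inventories Are Large or Probabilities Are Small

The two algorithms in this section use realized sales and need no simulation. Each makes one oracle call per customer.

### 5.1. Large Inventories

**Theorem 4.** *If $b_j\ge k\ge2$ for all $j$, there is a polynomial-time algorithm with competitive ratio at least $\Gamma_\infty-O(1/k)$.*

**Proof.** We run inventory balancing [8] under a fixed booking limit. Let $c\approx0.466$ attain $\Gamma_\infty$ in (1), and put

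$$m_j=\lfloor(1-c)b_j\rfloor,\qquad\beta_j=\frac{cb_j}{cb_j+1},\qquad w_j(l)=\frac{1-\beta_j^{m_j-l}}{1-\beta_j^{m_j}},\qquad\gamma_j=c(1-\beta_j^{m_j}).$$

Then $\Gamma:=\min_j\gamma_j\ge\Gamma_\infty-O(1/k)$.

Give an in-stock item with $l$ add-on sales the weight $\Gamma\rho_jw_j(l)$, and give other items weight zero. Show a maximizing assortment of positive-weight items. Since $w_j(m_j)=0$, inequality (4) gives $N_j\ge ca_j$ on every sample path.

For $l<m_j$ we have $\gamma_j[b_j(w_j(l)-w_j(l+1))+w_j(l)/c]=1$. Summing over $l$,

$$\Gamma b_j(1-w_j(D_j))+\frac\Gamma c\sum_{l<D_j}w_j(l)\le D_j. \tag{14}$$

Let $v$ be the random vector of final weights. Weights never increase, so

$$c\,\mathbb E\sum_ia_i\Phi_i(v)\le\mathbb E\sum_j\Gamma\rho_j\sum_{l<D_j}w_j(l).$$

Apply Lemma 3 on each path, take expectations, and substitute this bound.

If $j$ ends in stock, then $N_j=a_j$, and by (14) its terms total at most $r_jN_j+\rho_jD_j$. Otherwise its terms total at most $\Gamma r_jb_j+\rho_jD_j$. This is again at most $r_jN_j+\rho_jD_j$, since $N_j=b_j-D_j\ge cb_j$. Hence $\Gamma\,\mathsf{OPT}\le\mathsf{ALG}$. ∎

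### 5.2. Small Purchase Probabilities

**Theorem 5.** *For arbitrary inventories, there is a polynomial-time algorithm with competitive ratio at least $\Gamma_1-O(\sqrt{\bar q})$, where $\bar q=\max_{i,j,A}q_{ij}(A)/b_j$.*

**Proof.** We may assume $\bar q\le0.1$. Take $c$ and $\Gamma=\Gamma_1$ as for Theorem 2. Put $L=\ln(1/c)$, $\kappa=1+1/c<3$, and $h(\ell)=(1-e^{\kappa(\ell-L)})^+/\kappa$. Then $h(0)=\Gamma$.

*The algorithm.* Maintain a load $\ell_j$, initially zero, and the current value of $u_j=1-D_j/b_j$. Let $\tilde v_j=\rho_ju_jh(\ell_j)$. Let $v_j=\tilde v_j$ if $j$ is in stock, and $v_j=0$ otherwise.

For a served type-$i$ customer, find a set $A$ of positive-weight items attaining $\Phi_i(v)$. Use Lemma 1 to sell each $j$ with probability $q_{ij}(A)u_j$. Then add $y_j=q_{ij}(A)/b_j$ to $\ell_j$.

*Revenue.* Consider one such step and an item $j\in A$. Add $v_jq_{ij}(A)/c$ to the expected decrease of $b_j\tilde v_j$. Omitting subscripts, the sum is

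$$\rho bu\bigl[h(\ell)-(1-y)h(\ell+y)+yh(\ell)/c\bigr]\le\rho buy\bigl[\kappa h(\ell)+e^{\kappa(\ell+y-L)}\bigr]\le e^{3\bar q}\rho buy.$$

The expected add-on revenue from $j$ in this step is $\rho buy$. From now on all variables take their final values. Since weights never increase,

$$\sum_jb_j\mathbb E[\Gamma\rho_j-\tilde v_j]+\frac1c\,\mathbb E\sum_iN_i\Phi_i(v)\le e^{3\bar q}\sum_j\rho_j\mathbb ED_j. \tag{15}$$

*Availability.* Let $\Pi_j$ be the product of the factors $1-y_j$ over all steps. Loads are at most $L+\bar q$, so

$$\Pi_j\ge c':=e^{-(L+\bar q)/(1-\bar q)}\ge0.42.$$

The ratio $H_j=u_j/\Pi_j$ evolves as a martingale started at 1. Its conditional variance in a step is at most $y_j/(b_jc'^2)$, so $\operatorname{Var}H_j\le5/b_j$. Distinct $H_j$ have nonpositive covariance, because a customer buys at most one add-on.

By (4), $N_j\ge a_ju_j\ge c'a_jH_j$. In particular, $\mathbb EN_j\ge\Gamma a_j$.

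*Comparison with the benchmark.* Put $\theta_j=\Gamma\rho_j-v_j\in[0,\rho_j]$. Whether or not $j$ ends in stock, $a_jv_j+b_j(\tilde v_j-v_j)\le\rho_jN_j$. It follows that

$$\mathbb E[\Gamma r_ja_j+(b_j-a_j)\theta_j]\le r_j\mathbb EN_j+b_j\mathbb E[\Gamma\rho_j-\tilde v_j]. \tag{16}$$

The same inequality and (15) give $\sum_jb_j\mathbb E\theta_j\le e^{3\bar q}\mathsf{ALG}$.

Let $\xi_j=\sum_i(H_i-1)e_{ij}$, which has mean zero. By Lemma 3,

$$\mathbb E\sum_{i,j}v_je_{ij}=\mathbb E\sum_iH_i\sum_jv_je_{ij}+\sum_j\mathbb E\,\theta_j\xi_j\le\frac1{c'}\,\mathbb E\sum_iN_i\Phi_i(v)+\sum_j\mathbb E\,\theta_j\xi_j. \tag{17}$$

Since $e_{ij}\le\bar qb_ib_j$, we have $\mathbb E\xi_j^2\le5\bar qb_je_j$. Cauchy–Schwarz gives

$$\mathbb E\,\theta_j\xi_j\le\bigl(\rho_j\mathbb E\theta_j\cdot5\bar qb_je_j\bigr)^{1/2}\le\tfrac12\sqrt{5\bar q}\,(b_j\mathbb E\theta_j+\rho_je_j).$$

Combining Lemma 3 with (15)–(17),

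$$\Gamma\,\mathsf{OPT}\le\frac c{c'}e^{3\bar q}\mathsf{ALG}+\tfrac12\sqrt{5\bar q}\,\bigl(e^{3\bar q}\mathsf{ALG}+\mathsf{OPT}\bigr).$$

As $c/c'=1+O(\bar q)$, the theorem follows. ∎

## 6. Conclusions and Future Directions

The optimal ratio is $\Gamma_1$ for unit inventories, for vanishing purchase probabilities, and when customers may be declined. It tends to $\Gamma_\infty$ for large inventories.

Over all instances of the original model, we have shown only that it lies in $[2-\sqrt3,\Gamma_1]$. When an item has several units and service is compulsory, one add-on sale can affect several later customers. The forest behind Lemma 4 is then lost. Whether $\Gamma_1$ is still attainable in that case is open.

## Appendix A. Omitted Proofs

**The constants.** Both expressions maximized in (1) have the form

$$G(c)=\int_0^\infty\min\{1-c,\varphi(cu)\}\,e^{-u}\,du, \tag{18}$$

with $\varphi(\ell)=1-e^{-\ell}$ for $\Gamma_1$ and $\varphi(\ell)=\ell$ for $\Gamma_\infty$. This follows by integration by parts, and it shows that $G$ is concave.

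In the first case, $G'(c)$ has the sign of $c(1-E)-E(1+c)(1+c-\ln c)$, where $E=c^{1+1/c}$. This quantity is $0.0021\ldots$ at $c=0.507$ and $-0.0013\ldots$ at $c=0.508$, so the maximizer lies between these points. Also $G(0.507)=0.291755\ldots$ and $G'(0.507)<0.002$, which gives the stated value of $\Gamma_1$.

In the second case the maximizer is $c=1/(1+u)$, where $u=1.14619\ldots$ solves $e^u=2+u$. The maximum is $1/(2+u)$.

**Proof of Lemma 1.** By drawing $A$ from $\lambda$ and scaling each coordinate, we may assume $y_j\le q_{ij}(A)$ for a single set $A$. If $y=0$, show nothing.

Otherwise shrink $A$ to the support of $y$. Substitutability preserves the inequalities. Show $A$ with probability $p=\min_{j\in A}y_j/q_{ij}(A)$. With the remaining probability, recurse on the vector with entries $(y_j-pq_{ij}(A))/(1-p)$. It satisfies the same inequalities and has smaller support. ∎

**Proof of Lemma 2.** Let $R=\Phi_i(\rho)$. If $R=0$, take $y=0$ and $\tau=0$. Otherwise define the concave function

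$$F_\tau(y)=\sum_j\int_0^{y_j}(W_j(u)-\tau)^+\,du.$$

Every plan has $\rho\cdot y\le R$. So for plans $y,y'$ and $\gamma\in[0,1]$, the Lipschitz assumption gives

$$F_\tau(y+\gamma(y'-y))\ge F_\tau(y)+\gamma\nabla F_\tau(y)\cdot(y'-y)-\gamma^2R/\delta. \tag{19}$$

Put $\zeta=\delta^3/32$ and $\tau_k=k\zeta R$ for $k=1,\dots,\lceil3/\zeta\rceil$. For each $k$, run the Frank–Wolfe method [6] on $F_{\tau_k}$ with step $\gamma=\zeta\delta/2$, using the oracle to choose $y'$.

By (19), one step turns an optimality error $\Delta$ into at most $(1-\gamma)\Delta+\gamma^2R/\delta$. The initial error is at most $R$. Polynomially many steps therefore give a plan $y^k$ with error at most $\zeta R$.

Truncate each $y_j^k$ at the largest $u$ with $W_j(u)\ge\tau_k$, or at zero if there is none. This does not change $F_{\tau_k}(y^k)$.

Let $H(\tau,y)=\tau y_0-\Psi(y)$. At the first grid point, $H\le\zeta R$. At the last, $\tau\sum_jy_j\le R$ and $\Psi(y)\le R$, so $H\ge R$. Hence some $k$ satisfies

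$$H(\tau_k,y^k)\le\zeta R<H(\tau_{k+1},y^{k+1}).$$

Take $\tau=\tau_k$, so that $H(\tau,y^{k+1})>0$. Along the segment from $y^k$ to $y^{k+1}$, the function $H(\tau,\cdot)$ is $O(R)$-Lipschitz in the segment parameter. Bisection finds a point $y$ on it with $0\le H(\tau,y)\le\zeta R$. This proves (b), and the truncations give (a).

Since $0\le F_{\tau_k}-F_{\tau_{k+1}}\le\zeta R$, both endpoints are within $2\zeta R$ of the maximum of $F_\tau$. By concavity, so is $y$. Applying (19) with $\gamma=\delta^2/4$ gives

$$\Phi_i\bigl((w-\tau)^+\bigr)\le\sum_jy_j(w_j-\tau)+\delta R/2.$$

A customer buys at most one add-on, so $\Phi_i(w)\le\tau+\Phi_i((w-\tau)^+)$. Therefore $\Phi_i(w)\le w\cdot y+\tau y_0+\delta R/2$. Part (c) follows from $\tau y_0\le\Psi(y)+\zeta R$. ∎

**Proof of Theorem 3.** For part 1 take $k=1$ and $\varphi(\ell)=1-e^{-\ell}$. For part 2 take $\varphi(\ell)=\ell$. Let $\Gamma$ be the maximum of (18). Suppose an algorithm has ratio greater than $\Gamma+3\delta$ for some $\delta>0$.

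*The instance.* Choose an integer $B\ge1/\delta$ and a large integer $M$, with $M\ge1/q$ in part 1. A *bundle* consists of $M$ items with $k$ units each. A *group* consists of $B$ bundles.

Arrange groups in a complete tree of height greater than $1/\delta$. Each internal group has one child for every nonempty $Q\subseteq[B]$. A customer whose primary item is in child $Q$ may be shown any subset of a single bundle of the parent, provided the bundle's index is in $Q$. She buys each item shown with probability $1/M$. Items in the root have no add-ons.

Number the groups so that children precede parents. Items in group $m$ have both prices equal to $K^m$, where $K$ is the number of groups divided by $\delta$.

*Sales from a bundle.* The *load* of a bundle is the number of customers shown a nonempty subset of it, divided by $Mk$. We claim that, for large $M$, the fraction of its stock sold as add-ons satisfies

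$$\mathbb E[\text{fraction sold}]\le\varphi(\mathbb E[\text{load}])+\delta. \tag{20}$$

For part 2 this is immediate. For part 1, give the bundle a sequence of independent uniform draws from its items. Each successive customer shown part of the bundle takes the next draw, and buys it if it is shown.

At load $\ell$, sales are at most the number $X(\ell)$ of distinct items among the first $\lfloor\ell M\rfloor$ draws. For fixed $\ell$, Chebyshev's inequality gives $X(\ell)/M\to1-e^{-\ell}$ in probability. Monotonicity and boundedness make the convergence uniform, so $\mathbb E\sup_\ell|X(\ell)/M-\varphi(\ell)|\to0$. Jensen's inequality now proves (20).

*The arrivals.* We process the groups in numerical order, extending a deterministic arrival sequence. We show by induction that a processed group of height $h$ has a *marked* bundle whose expected remaining fraction of stock is at most $1-h\delta$. At the root this is a contradiction. Leaves need no arrivals.

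Consider group $m$, of height $h+1$, and put $c=1-h\delta$. The induction hypothesis implies $c\ge0$. Given a permutation $\pi$ of $[B]$, append $B$ phases. In phase $p$, send $k$ customers for each item in the marked bundle of child $Q_p=\{\pi(p),\dots,\pi(B)\}$.

The benchmark can ignore all earlier customers and show bundle $\pi(p)$ throughout phase $p$. Thus $\mathsf{OPT}\ge BMkK^m$. The algorithm's total revenue from earlier groups is at most $\delta BMkK^m$.

Let $\pi$ be uniformly random. In expectation, each phase creates total load at most $c$. Given $\pi(1),\dots,\pi(p-1)$ and the history through phase $p$, each $\pi(l)$ with $l\ge p$ is uniform on $Q_p$. So for $l<B$, the expected load of bundle $\pi(l)$ is at most

$$\sum_{p\le l}\frac{c}{B-p+1}\le c\ln\frac{B}{B-l}.$$

Suppose that for every $\pi$, every bundle of group $m$ has expected fraction sold at most $1-c+\delta$. Average over $\pi$ and use (20). The expected fraction of the group that is sold is then at most

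$$\delta+\frac1B+\frac1B\sum_{l<B}\min\Bigl\{1-c,\ \varphi\Bigl(c\ln\frac B{B-l}\Bigr)\Bigr\}\le G(c)+2\delta.$$

The last step bounds a lower Riemann sum by its integral, which is (18) after the substitution $u=-\ln(1-z)$.

For some $\pi$, stopping the arrivals here gives ratio at most $\Gamma+3\delta$, contrary to our assumption. So for some $\pi$, some bundle has expected remaining fraction below $c-\delta$. Append the phases of this $\pi$ and mark this bundle. This completes the induction.

The argument never assumes that customers are served. It also applies when $T$ is announced, since all sequences can be padded to one length with requests for a zero-price item that has no add-ons. ∎

## References

[1] Ball MO, Queyranne M (2009) Toward robust revenue management: Competitive analysis of online booking. *Oper. Res.* 57(4):950–963.

[2] Chen X, Ma W, Simchi-Levi D, Xin L (2024) Assortment planning for recommendations at checkout under inventory constraints. *Math. Oper. Res.* 49(1):297–325.

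[3] Feng Y, Niazadeh R (2022) Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.

[4] Feng Y, Niazadeh R, Saberi A (2025) Near-optimal Bayesian online assortment of reusable resources. arXiv:2512.06997.

[5] Finner H (1992) A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20(4):1893–1901.

[6] Frank M, Wolfe P (1956) An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3:95–110.

[7] Gamlath B, Kapralov M, Maggiori A, Svensson O, Wajc D (2019) Online matching with general arrivals. arXiv:1904.08255.

[8] Golrezaei N, Nazerzadeh H, Rusmevichientong P (2014) Real-time optimization of personalized assortments. *Management Sci.* 60(6):1532–1551.

[9] Goyal V, Iyengar G, Udwani R (2020) Asymptotically optimal competitive ratio for online allocation of reusable resources. arXiv:2002.02430.

[10] Karp RM, Vazirani UV, Vazirani VV (1990) An optimal algorithm for on-line bipartite matching. *Proc. 22nd ACM Sympos. Theory Comput.*, 352–358.

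[11] Ma W, Simchi-Levi D (2019) Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. arXiv:1905.04770.

[12] Mehta A, Panigrahi D (2012) Online matching with stochastic rewards. *Proc. 53rd IEEE Sympos. Foundations Comput. Sci.*, 728–737.

[13] Mehta A, Saberi A, Vazirani U, Vazirani V (2007) AdWords and generalized online matching. *J. ACM* 54(5):Article 22.

[14] Udwani R (2026) Online matching with arbitrary stochastic rewards. arXiv:2611.03598.
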